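# Determining the Limits of Compact Optimal Oblivious Routing for BCube Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A recent process for designing compact oblivious routing computes an automorphism-invariant optimal solution and then groups the commodities that share split weights. This paper determines how far that process can be improved on BCube, its main application. We consider hose traffic, forwarding by source and destination, switches with a fixed number $q\ge3$ of ports, and a growing number $k$ of levels. We first obtain the optimal congestion in closed form. We then prove that every invariant optimal routing needs $\Omega(3^k/k)$ distinct split vectors at each server. Breaking the symmetry reduces this number to $O(k^3 2^k)$ at the same congestion, using flow cycles that the model permits. The base 2 is best possible, since every optimal routing needs $2^{k-O(\sqrt k)}$ split vectors at some server. Finally, $O(k^2)$ split vectors suffice at an additive congestion loss of $O(\sqrt k)$, whereas a sufficiently small constant fraction of this loss requires $e^{\Omega(\sqrt k)}$.**

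## I. Introduction

Oblivious routing fixes the routes of every commodity before the traffic is known. Its best-known form is Valiant load balancing, which sends traffic through a random intermediate node [1], [2]. This scheme is optimal on tori under hose traffic [3], [4]. On other topologies, an optimal routing can be found by linear programming [3], [5], and automorphisms reduce the size of the program [6].

The routing must also fit in the memory of the forwarding nodes. The work in [7] computes an automorphism-invariant optimal routing and stores one rule for each group of commodities with identical split weights. On BCube [8] instances with 112 to 2304 nodes, this removes over 90% of the rules. However, it gives no bound on the number of rules that remain. This leaves a first question: *How few rules can an optimal oblivious routing have, and does an invariant solution reach that number?*

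Memory can also be saved by giving up optimality. The work in [9] approximates the split weights. The schemes in [10], [11] achieve polylogarithmic table size and competitive ratio using additional packet headers. These upper bounds leave a second question: *How much congestion must be given up to have polylogarithmically many rules?*

In this paper, we answer both questions asymptotically for BCube in the model of [7]. The network has $n=q^k$ servers, and $q\ge3$ is fixed in all asymptotic statements. The contributions are as follows:

- We give the optimal congestion $\eta^*$ in closed form for every $q\ge2$ and $k\ge1$ (Theorem 1). The formula reproduces the four BCube values computed in [7].
- We prove that the best invariant optimal routing has $3^{k+O(\log k)}$ rules per server (Theorem 2).
- We prove that the best optimal routing has $2^{k+O(\sqrt k)}$ rules at its fullest node (Theorems 3 and 4). With 4-port switches, the rule count of [7] can thus be improved from at least $n^{0.79}$ to $n^{1/2+o(1)}$, and no further.
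- We prove that, for some constant $c>0$, any budget between $(k+1)^2$ and $e^{c\sqrt k}$ rules per node has best congestion $\eta^*+\Theta(\sqrt k)$ (Theorem 5). Invariant routings with such a budget lose an unbounded factor (Theorem 6).

Here a rule is a stored vector of split weights. The lower bounds hold for any matching language and any address assignment. They do not cover nodes that compute weights arithmetically or rewrite headers. We know of no earlier lower bound on this rule count for BCube.

Two of our routings are classical: Valiant routing in dimension order [1], and electrical routing [12], which with suitable resistances is $O(\log n)$-competitive on every undirected graph [13]. Dual solutions have been used to bound oblivious congestion in [4], [14]. Our memory bounds come from the slack in such a solution. It shows that a good routing must reveal, in its split weights, many of the address digits that a server shares with the source.

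Section II describes the model, and Section III derives the optimal congestion. Section IV extracts the structure of good routings. Sections V and VI count the rules of optimal and near-optimal routings. Section VII compares the formula with published values, and Section VIII concludes.

## II. System Model

### A. Network model

The servers are the $n=q^k$ points of $\mathbb Z_q^k$. A *line* in direction $i$ is a set of $q$ servers that agree outside coordinate $i$. Each of the $L=kn/q$ lines is a switch. Port $i$ of server $x$ leads to the line $\ell_i(x)$ through $x$ in direction $i$.

Every incidence $x\in\ell$ gives an *up-link* $(x,\ell)$ and a *down-link* $(\ell,x)$ of unit capacity. The reverse of link $e$ is $\bar e$. All nodes can route. Permuting the coordinates, or the symbols within one coordinate, is an automorphism.

Let $d$ be the Hamming distance, and let $A(u,x)=\{i:u_i=x_i\}$. The server of $\ell$ closest to $u$ is the *gate* $\pi_u=\pi_u(\ell)$. Its distance from $u$ is the *depth* $d(u,\ell)$. If $i\in A(u,x)$, then $x$ is the gate of $\ell_i(x)$ and the depth is $d(u,x)$. Otherwise the depth is $d(u,x)-1$.

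Put $\alpha=1-1/q$. For a uniformly random $u$, the distance $d(u,x)$ is distributed as $D\sim\mathrm{Bin}(k,\alpha)$, and the depth $d(u,\ell)$ as $D'\sim\mathrm{Bin}(k-1,\alpha)$. The gate is uniform on $\ell$ and independent of the depth.

### B. Traffic and routing model

In the hose model, each server sends at most $k$ units and receives at most $k$ units. Switches have no traffic of their own. A different common bound only rescales the congestion.

As in [7], a *routing* $f$ gives each pair $u\ne v$ a nonnegative unit flow $f^{uv}$ from $u$ to $v$, with no flow entering $u$ or leaving $v$. Other cycles are allowed. We set $f^{uu}=0$.

The congestion $\eta(f)$ is the largest link load over all hose traffic matrices, and $\eta^*=\min_f\eta(f)$. A routing is *invariant* if $f^{\phi(u)\phi(v)}(\phi(e))=f^{uv}(e)$ for every automorphism $\phi$.

We use the following duality result [7, Lemma 1 and Theorem 1]. We have $\eta(f)\le\eta$ if and only if there are $\beta^u(e),\gamma^u(e)\ge0$ such that, for all $u,v,e$,

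$$f^{uv}(e)\le\beta^u(e)+\gamma^v(e),\qquad k\sum_u\big(\beta^u(e)+\gamma^u(e)\big)\le\eta.\tag{1}$$

A solution with $\eta=\eta(f)$ is a *certificate* of $f$.

### C. Forwarding rules

If a commodity has positive outflow at a node, its *split vector* there is the vector of its outgoing flows, normalized to sum to one. Let $M(f)$ be the largest number of distinct split vectors at any node. The grouping in [7, Algorithm 4] merges only commodities with equal split vectors. It therefore leaves at least $M(f)$ groups at some node.

## III. Optimal Congestion

This section solves the routing problem on BCube exactly. For $0\le j<k$, define

$$p_j=\Pr[D'=j],\qquad Q_j=\Pr[D>j],\qquad V_j=Q_j/p_j.$$

Since $Q_j=\alpha p_j+\Pr[D'>j]$ and the ratios $p_{j+1}/p_j$ decrease, $V_j$ is strictly decreasing. Define the integer $m$ and the number $\theta\in(0,1]$ by

$$\Pr[D'<m]+\theta p_m=\frac1{2\alpha}.\tag{2}$$

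Let $\tau^*_j$ equal $1$ for $j<m$, $\theta$ for $j=m$, and $0$ for $j>m$. For any sequence $\tau$, put $\Lambda(\tau)=2\sum_j\tau_jQ_j$.

If $q\ge3$, then $\theta<1$, because otherwise (2) would make $q-1$ divide $q^k$. For fixed $q\ge3$, the central limit theorem gives $m=\alpha k+O(\sqrt k)$. For $|j-m|\le2\sqrt k$, the central and local limit theorems give

$$p_j,\ \Pr[D=j]=\Theta(k^{-1/2}),\qquad Q_j=\Theta(1),\qquad V_j-V_{j+1}=O(1).\tag{3}$$

The last estimate also uses $p_{j+1}/p_j=1+O(k^{-1/2})$.

### A. Electrical routing

A *signed flow* is specified on the up-links and takes the opposite values on the down-links. On a line of depth $j$ for $u$, let

$$F^u(\pi_u,\ell)=\frac{V_j}{L},\qquad F^u(y,\ell)=-\frac{V_j}{(q-1)L}\quad(y\ne\pi_u).$$

The $Lp_j$ lines of depth $j$ together carry $Q_j$ units away from $u$. By symmetry, $F^u$ therefore distributes one unit from $u$ uniformly over all servers.

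The *electrical routing* is $f^{uv}=(F^u-F^v)^+$. The largest possible up-link value is $V_0/L$, and $F^u$ takes it at $u$. Hence no flow enters $u$ or leaves $v$.

**Lemma 1.** *The electrical routing has congestion at most $\Lambda(\tau^*)$.*

*Proof:* Obtain the signed flow $K^u$ from $F^u$ by adding $V_m/((q-1)L)$ on every up-link. Put

$$\beta^u(e)=K^u(e)^+,\qquad\gamma^u(e)=\beta^u(\bar e).\tag{4}$$

The first condition in (1) holds because $F^u-F^v=K^u-K^v$. On every link,

$$k\sum_u|K^u(e)|=\sum_jp_j\Big(V_j+\frac{V_m}{q-1}+|V_j-V_m|\Big).$$

Substitute $|V_j-V_m|=(2\tau_j^*-1)(V_j-V_m)$. The sum becomes $\Lambda(\tau^*)+V_m(1/\alpha-2\sum_jp_j\tau_j^*)$, and the second term vanishes by (2). ∎

### B. A matching lower bound

Call $\tau=(\tau_0,\dots,\tau_{k-1})\in[0,1]^k$ *balanced* if $\sum_jp_j\tau_j=1/(2\alpha)$. Given such a sequence, define the potentials

$$\rho_u(x)=2\sum_{j<d(u,x)}\tau_j,\qquad\rho_u(\ell)=\rho_u(\pi_u)+1.$$

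Let $g^u(e)\in[-1,1]$ be the increase of $\rho_u$ along $e$. On a line of depth $j$,

$$g^u(\pi_u,\ell)=1,\qquad g^u(y,\ell)=1-2\tau_j\ \ (y\ne\pi_u),\qquad g^u(\bar e)=-g^u(e).\tag{5}$$

For a routing with a certificate, define on each link the *slack*

$$\begin{aligned}\sigma^{uv}={}&\tfrac12(1-g^u)\beta^u+\tfrac12(1+g^v)\gamma^v\\&+\tfrac12(1+g^u)(1-g^v)(\beta^u+\gamma^v-f^{uv})+\tfrac12(1-g^u)(1+g^v)f^{uv}.\end{aligned}\tag{6}$$

All four terms are nonnegative. Unless stated otherwise, expectations are over independent uniform servers $u$ and $v$.

**Lemma 2.** *For every balanced $\tau$, we have $\sum_e\mathbb E\,\sigma^{uv}(e)\le2(\eta(f)-\Lambda(\tau))$.*

*Proof:* On an up-link, $\mathbb E g^u=1/q+\alpha(1-2\sum_jp_j\tau_j)=0$, so the mean is also zero on a down-link. Hence the coefficient of $\beta^u$ in (6) averages to 1 over $v$, and that of $\gamma^v$ averages to 1 over $u$. By (1), these terms contribute at most $2\eta(f)$ over the $2kn$ links.

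The coefficient of $f^{uv}$ is $g^v-g^u$. Flow conservation gives

$$\sum_ef^{uv}(e)\big(g^v(e)-g^u(e)\big)=-\rho_u(v)-\rho_v(u),$$

whose expectation is $-2\Lambda(\tau)$. ∎

**Theorem 1.** *For all $q\ge2$ and $k\ge1$, the electrical routing is optimal, and*

$$\eta^*=2\,\mathbb E\min\{D,\,m+\theta\}.$$

*For fixed $q\ge3$, we have $\eta^*=2\alpha k-(c_q+o(1))\sqrt k$, where $c_q=2\sqrt{\alpha/q}\;\mathbb E(Z-z_q)^+>0$. Here $Z$ is standard normal and $\Pr[Z\le z_q]=1/(2\alpha)$.*

*Proof:* Lemmas 1 and 2 give $\eta^*=\Lambda(\tau^*)$, which is the stated expectation. It equals $2\alpha k-2\mathbb E(D-m-\theta)^+$. The central limit theorem gives the asymptotic form. The expectations converge because the standardized $D$ has variance one. ∎

Theorem 1 removes the need to solve a linear program for BCube. With Lemma 2, it also shows that every optimal routing has zero slack under $\tau^*$.

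## IV. Structure of Good Routings

This section turns small slack into constraints on flows and certificates. In Sections IV–VI, $q\ge3$ is fixed and $k$ is sufficiently large. In particular, $1\le m\le k-2$.

### A. Constraints at a switch

Let $\sigma^{uv}(\ell)$ be the total slack on the $2q$ links of $\ell$. Put $B^u(\ell)=\sum_{y\ne\pi_u}\beta^u(\ell,y)$.

**Lemma 3.** *Fix $u,v,\ell$ and $\lambda>0$. Let $a=\tau_{d(u,\ell)}$ and $b=\tau_{d(v,\ell)}$. Write $X\approx Y$ when $|X-Y|\le C\sigma^{uv}(\ell)$, with $C$ depending only on $q$ and $\lambda$.*

1. *If $a\ge\lambda$ and $b\le1-\lambda$, then every $y\ne\pi_u$ satisfies $f^{uv}(y,\ell)\approx0$ and $f^{uv}(\ell,y)\approx\beta^u(\ell,y)+\gamma^v(\ell,y)$.*
2. *If $\lambda\le b\le1-\lambda$, then $\gamma^v\approx0$ on every link of $\ell$ except $(\ell,\pi_v)$.*
3. *If both hypotheses hold and $\pi_u\ne\pi_v$, then $f^{uv}(\pi_u,\ell)\approx\beta^u(\pi_u,\ell)\approx B^u(\ell)+\gamma^v(\ell,\pi_v)$.*

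*Proof:* For part 1, (5) gives $1-g^u\ge2\lambda$ and $1+g^v\ge2\lambda$ on $(y,\ell)$. Apply the fourth term of (6) to this link and the third term to its reverse.

For part 2, we have $1+g^v\ge2\lambda$ on the stated links, so the second term applies.

For part 3, the link $(\pi_u,\ell)$ has $g^u=1$ and $1-g^v=2b$. The third term and part 2 give $f^{uv}(\pi_u,\ell)\approx\beta^u(\pi_u,\ell)$. The fourth term gives $f^{uv}(\ell,\pi_u)\approx0$. Conservation at $\ell$, with parts 1 and 2, gives the last relation. ∎

### B. Constraints at a server

For an optimal routing, take $\tau=\tau^*$ and $\lambda=\min\{\theta,1-\theta\}$. The relations in Lemma 3 then become equalities. Call a server *near* $x$ if its distance from $x$ is at most $m$, and *far* otherwise. We abbreviate $\ell_i(x)$ to $\ell_i$.

**Lemma 4.** *For any certificate of an optimal routing, there are numbers $h(\ell),s(x)\ge0$ with the following properties. If $v$ is far from $x$, then*

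$$\sum_{y\in\ell_i}\gamma^v(\ell_i,y)=h(\ell_i)\ \text{ for all }i,\qquad\sum_i\gamma^v(\ell_i,x)=s(x).\tag{7}$$

*If $u$ is near $x$ and $A=A(u,x)$, then*

$$\sum_{i\in A}B^u(\ell_i)-\sum_{i\notin A}\beta^u(\ell_i,x)+\sum_{i\in A}h(\ell_i)-s(x)=\mathbb I[u=x].\tag{8}$$

*The totals $\bar h=\sum_\ell h(\ell)$ and $\bar s=\sum_xs(x)$ satisfy $\bar h=V_m/\alpha=\Theta(\sqrt k)$ and $\bar s=\bar h-1$.*

*Proof:* Let $u$ be near $x$ and $v$ far from $x$. Apply conservation of $f^{uv}$ to the node set $\{x\}\cup\{\ell_i:i\in A\}$. Lemma 3(1) determines the flow on every link entering or leaving this set. The result is (8), with the sums in (7) in place of $h$ and $s$.

The $\beta$ terms do not depend on $v$. Comparing $u=x$ with a neighbor of $x$ in direction $i$ shows that the first sum in (7) is the same for all far $v$. The second sum is then the same too. The value $h(\ell)$ does not depend on the choice of $x\in\ell$, because a server with $d(v,\ell)=k-1$ is far from all of $\ell$. This proves (7) and (8).

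Now sum (8) over all $x$ near $u$. The $\beta$ terms telescope to the sum of $B^u(\ell)$ over the lines of depth $m$. This is zero by the first term of (6), as $\theta<1$. Averaging over $u$ gives

$$\bar h\Pr[D'\le m]-\bar s\Pr[D\le m]=1.$$

Next, sum $\gamma^v$ over the down-links that enter servers far from $v$. Lines of depth $m$ contribute nothing, by Lemma 3(2). Counting by lines and by servers, and averaging over $v$, gives

$$\bar h\Pr[D'>m]=\bar sQ_m.$$

Together these equations give $\bar h-\bar s=1$, and then $\bar h\alpha p_m=Q_m$. ∎

Lemma 4 holds whether or not the routing is symmetric. The next section shows that each positive $h(\ell)$ forces a port to be used.

## V. Forwarding Rules of Optimal Routings

This section counts the rules of optimal routings, first with invariance and then without it.

### A. Invariant routings

**Theorem 2.** *For fixed $q\ge3$, every invariant optimal routing has $\Omega(3^k/k)$ split vectors at every server. The electrical routing is invariant and has $M=O(k^23^k)$.*

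*Proof:* Average a certificate over the automorphisms to make it invariant. Then $h$ and $s$ are constants, which Lemma 4 determines.

We claim that $\beta^u$ is determined on all lines of depth $j<m$. Its value on a down-link to a non-gate server depends only on the depth, and is zero at depth $m$. Equation (8) then determines this value at depths $m-1,\dots,0$. Applying Lemma 3(2,3) with $d(v,\ell)=m$ and $\pi_v\ne\pi_u$ gives $\beta^u(\pi_u,\ell)=B^u(\ell)+h(\ell)$. The remaining links have $g^u=-1$, so $\beta^u=0$ there.

Reversing all flows exchanges the roles of $\beta$ and $\gamma$, so $\gamma^v$ is determined in the same way. Both therefore agree with (4) at depths below $m$.

Consider a line with depths $j,j'<m$ for $u,v$ respectively, and with $\pi_u\ne\pi_v$. Zero slack forces $f^{uv}=\beta^u+\gamma^v$ on $(\pi_u,\ell)$ and $(\ell,\pi_v)$, and $f^{uv}=0$ on their reverses. These four values thus agree with the electrical routing. By conservation and invariance, each of the other $q-2$ servers sends into $\ell$ the same net flow as in that routing, namely $(V_{j'}-V_j)/((q-1)L)$.

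Fix a server $x$, and let $a=\max\{\lceil k/3\rceil,k-m+1\}=k/3+O(\sqrt k)$. Take disjoint port sets $A,T$ of sizes $a,a+1$. Since $q\ge3$, there are $u,v$ that differ in every coordinate and have $A(u,x)=A$ and $A(v,x)=T$. All lines through $x$ have depth below $m$ for both. Let $\gamma_0$ be the common value of $\gamma^v(x,\ell_i)$ for $i\notin T$. The outflow on port $i$ is as follows.

- For $i\in T$, it is zero.
- For $i\in A$, it is $\beta^u(x,\ell_i)+\gamma_0>\gamma_0$.
- For all other $i$, it is positive because $j'<j$, and at most $\gamma_0$ because $\beta^u(x,\ell_i)=0$.

The split vector therefore identifies $(A,T)$. By Stirling's formula, there are $k!/(a!\,(a+1)!\,(k-2a-1)!)=\Omega(3^k/k)$ such pairs.

For the upper bound, fix $d(u,x)$ and $d(v,x)$. The electrical outflow on a port depends only on its membership in $A(u,x)$ and $A(v,x)$. It is zero for ports that lie only in $A(v,x)$. By monotonicity of $V_j$, it is also zero either for the ports in both sets or for those in neither. Each port thus has three possible values, giving at most $(k+1)^23^k$ vectors. At a switch, the two gates and depths determine the vector. ∎

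The process in [7] returns an invariant optimal routing. Theorem 2 therefore applies to it whichever optimum the solver selects.

### B. A lower bound for all optimal routings

**Theorem 3.** *For fixed $q\ge3$, every optimal routing has at least $2^{k-O(\sqrt k)}$ split vectors at some server.*

*Proof:* Let $t=k-m-1=k/q+O(\sqrt k)$. For a server $x$ and any set $T$ of $t$ ports, choose $v$ with $A(v,x)=T$. Then $v$ is far from $x$, and the lines $\ell_i$ with $i\notin T$ have depth $m$. Lemma 3(2) and (7) give

$$s(x)\le\sum_{i\in T}h(\ell_i).\tag{9}$$

Put $H(x)=\sum_ih(\ell_i)$, so that $\sum_xH(x)=q\bar h$. By (9), $s(x)=0$ whenever $H(x)=0$. By Lemma 4, some server $x$ therefore has

$$s(x)\ge(1-1/\bar h)H(x)/q>0.$$

Suppose that $h(\ell_i)=0$ on exactly $z$ ports of this server. Then $z<t$ by (9). Apply (9) to these ports together with the $t-z$ other ports of smallest $h$. We obtain

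$$\frac{t-z}{k-z}\ge\frac{1-O(k^{-1/2})}{q},$$

which implies $z=O(\sqrt k)$.

Now take any port set $A$ with $k-m\le|A|\le m+1$. Since $\alpha\ge2/3$, there are $(1-o(1))2^k$ such sets. Choose $u$ with $A(u,x)=A$, and choose $v$ such that $A(v,x)$ consists of $t$ ports outside $A$.

For $i\notin A$, Lemma 3(1) gives $f^{uv}(x,\ell_i)=0$. For $i\in A$, Lemma 3(2,3) and (7) give $f^{uv}(x,\ell_i)\ge h(\ell_i)$. Since $|A|>z$, the outflow is nonzero, and the support of the split vector identifies $A$ outside the $z$ exceptional ports. Hence $x$ has at least $(1-o(1))2^{k-z}$ split vectors. ∎

### C. A construction with the same exponent

The base 3 in Theorem 2 arises because a split vector records the agreement patterns of both endpoints. We now make it record almost nothing about the destination.

**Theorem 4.** *For fixed $q\ge3$, there is an optimal routing with $M=O(k^32^k)$. Its flows may contain cycles.*

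*Proof:* Start from the certificate (4). At every node, the net outflow of $\beta^u$ is the indicator of $u$ plus a term independent of $u$. Thus $\beta^u+\gamma^v$ is itself a unit flow from $u$ to $v$.

*Decomposition.* Put

$$b_j=\frac{V_j-V_m}{(q-1)L},\qquad h_0=\frac{qV_m}{(q-1)L}.$$

Write $\beta^v=R^v+N^v$, where $R^v$ sends $b_j$ from the gate to each other server on every line of depth $j<m$. The remainder $N^v\ge0$ uses only up-links. It is at most $h_0$, with equality on the up-links of $v$.

The flow $R^v$ delivers to each server at distance $1\le j\le m$ the net amount

$$\delta_j=jb_{j-1}-(k-j)(q-1)b_j=\frac1n+\frac{V_m}{L}\Big(k-\frac j\alpha\Big).$$

The second equality uses the fact that $F^v$ delivers $1/n$. Hence $\delta_j\ge\delta_m=mb_{m-1}\ge0$.

*Rerouting.* Let $\tilde R^v$ deliver the same amounts along different paths. To reach $y$, it first corrects a uniformly random coordinate in which $v$ and $y$ differ. It then corrects the others in increasing order. Put $\tilde\gamma^v(e)=\tilde R^v(\bar e)+N^v(\bar e)$. Then $\beta^u+\tilde\gamma^v$ is again a unit flow from $u$ to $v$.

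In both $R^v$ and $\tilde R^v$, the total flow on up-links of direction $i$ equals the amount delivered to servers with $y_i\ne v_i$. The same holds for down-links. Both families commute with translations, so $\sum_v\tilde R^v(e)=\sum_vR^v(e)$ on every link. Thus $(\beta,\tilde\gamma)$ satisfies the second condition of (1) with $\eta=\eta^*$.

*Endpoints.* The first hop of $\tilde R^v$ sends $b_0$ to each neighbor of $v$. By symmetry among the symbols, a server at distance $j\ge1$ receives at most $jb_0/(q-1)^{j-1}\le b_0$.

In $\beta^u+\tilde\gamma^v$, each link leaving $u$ or entering $v$ therefore carries at least $(q-1)b_0+h_0$, and its reverse carries at most this amount. Cancel the opposite flows on these links only. The result $f^{uv}$ has no flow entering $u$ or leaving $v$, and $\eta(f)\le\eta^*$.

*Counting.* At a server $x\notin\{u,v\}$,

$$f^{uv}(x,\ell_i)=\beta^u(x,\ell_i)+\tilde R^v(\ell_i,x).$$

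The first vector depends only on $A(u,x)$, so it has at most $2^k$ values.

For the second vector, let $S$ be the set of coordinates in which $v$ and $x$ differ. If $|S|=1$, there are $k$ possibilities. Otherwise let $s_1>s_2$ be the two largest elements of $S$. A path through $x$ that started with $s_1$ arrives on port $s_2$, and may later correct any coordinates above $s_2$ except $s_1$. Any other path arrives on port $s_1$, and may later correct any coordinates above $s_1$. The amount on a path depends only on its length. The second vector is thus determined by $(|S|,s_1,s_2)$ and has $O(k^3)$ values.

At $x=u$, the split vector depends only on $A(v,x)$. At a switch, it depends only on the two gates, $d(u,\ell)$ and $A(v,\pi_v)$, which gives $O(k2^k)$ vectors. ∎

Theorems 2–4 answer the first question. Symmetry costs a factor $(3/2)^{k+o(k)}$ in rules, and no further exponential saving is possible.

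## VI. Forwarding Rules of Near-Optimal Routings

This section determines the order of the congestion lost when the tables are small.

### A. Dimension-order routing

**Lemma 5.** *There is a routing with $\eta\le2\alpha k$ and $M\le\max\{k+1,q+1\}^2$.*

*Proof:* We use the scheme of [1] and cancel opposite flows. Let the signed flow $G^u$ reach a uniformly random server from $u$ by correcting coordinates in increasing order. Let $a$ be the largest coordinate in which $u$ and $x$ differ, with $a=0$ if $u=x$. Then $G^u(x,\ell_i)$ equals $\alpha q^{1-i}$ for $i>a$, equals $-q^{-i}$ for $i=a$, and is zero for $i<a$.

Put $f^{uv}=(G^u-G^v)^+$. These values show that no flow enters $u$ or leaves $v$. They also give $\sum_u|G^u(e)|=2\alpha$. So (1) holds with $\beta^u=(G^u)^+$, $\gamma^u=(-G^u)^+$ and $\eta=2\alpha k$.

At a server, the split vector depends only on the indices $a$ of $u$ and $v$. At a switch, each of $G^u,G^v$ is either zero or determined by its gate. ∎

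### B. The loss is unavoidable

**Theorem 5.** *For each $q\ge3$, there is $c_*>0$ such that, for all large $k$, every routing with $\eta(f)\le\eta^*+c_*\sqrt k$ has $M(f)>e^{c_*\sqrt k}$. Hence any budget between $(k+1)^2$ and $e^{c_*\sqrt k}$ split vectors per node has best congestion $\eta^*+\Theta(\sqrt k)$.*

*Proof:* The second statement follows from the first, Lemma 5 and Theorem 1. For the first, let $\varepsilon>0$ be a small constant, and suppose that $\eta(f)\le\eta^*+\varepsilon^2\sqrt k$. Below, $c$ and $C$ denote positive constants that depend on $q$ but not on $\varepsilon$.

*Step 1: A smoothed potential.* Let $w=\lceil\varepsilon\sqrt k\rceil$ and $J=\{m-w,\dots,m+w\}$. Obtain $\tau$ from $\tau^*$ by replacing its entries on $J$ with their $p_j$-weighted average $\bar\tau$. Then $\tau$ is balanced. By (3), $\bar\tau\in[\lambda,1-\lambda]$ for some $\lambda\in(0,1/2]$ depending only on $q$, and

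$$\eta^*-\Lambda(\tau)=2\sum_{j\in J}(\tau_j^*-\tau_j)p_j(V_j-V_m)\le Cw^2/\sqrt k.$$

Lemma 2 now gives

$$\sum_\ell\mathbb E\,\sigma^{uv}(\ell)\le C\varepsilon^2\sqrt k.\tag{10}$$

*Step 2: The certificate is spread over many ports.* For every $j$, the gate links of the lines of depth $j$ for $v$ form a cut around $v$. Thus

$$\sum_{\ell:\,d(v,\ell)=j}\big(f^{uv}(\ell,\pi_v)-f^{uv}(\pi_v,\ell)\big)=\mathbb I[d(u,v)>j].\tag{11}$$

For $j\in J$, we claim that each summand is at most

$$\gamma^v(\ell,\pi_v)+\mathbb I[\pi_v\ne\pi_u]\,\beta^u(\ell,\pi_v)-\mathbb I[\pi_v=\pi_u]\,B^u(\ell)+C\sigma^{uv}(\ell).$$

There are three cases.

- If $\pi_v\ne\pi_u$, the claim follows from (1).
- If $\pi_v=\pi_u$ and $\tau_{d(u,\ell)}\ge1/2$, conservation at $\ell$ and Lemma 3(1) bound the summand by $-B^u(\ell)+C\sigma^{uv}(\ell)$.
- If $\pi_v=\pi_u$ and $\tau_{d(u,\ell)}<1/2$, all down-links of $\ell$ have $g^u\le0$. Then $\beta^u\approx0$ on them by (6), and (1) gives the claim.

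Given $u$, $\ell$ and $d(v,\ell)$, the gate $\pi_v$ is uniform on $\ell$. The two $\beta$ terms therefore cancel in expectation. Summing (11) over $J$ and using (3) and (10), we obtain for small $\varepsilon$

$$\sum_\ell\mathbb E\big[\gamma^v(\ell,\pi_v)\,\mathbb I[d(v,\ell)\in J]\big]\ge\sum_{j\in J}Q_j-C\varepsilon^2\sqrt k\ge c\varepsilon\sqrt k.$$

For port $i$ of server $x$, define

$$\mu_i(x)=\mathbb E\big[\gamma^v(\ell_i,\pi_v)\,\mathbb I[\pi_v\ne x]\ \big|\ d(v,\ell_i)\in J\big].$$

The conditioning event has probability $\Theta(\varepsilon)$. The preceding bound gives the first inequality below, and (1) with $\eta(f)\le3k$ gives the second:

$$\sum_{x,i}\mu_i(x)\ge c\sqrt k,\qquad\mu_i(x)\le\frac{C}{\varepsilon n}.\tag{12}$$

*Step 3: The outflows reveal the agreement pattern.* Fix $x$, and let

$$U=\{u:d(u,x)\le m\},\qquad W=\{v:m-w<d(v,x)\le m+w\}.$$

Then $\Pr[u\in U]\ge1/3$ and $\Pr[v\in W]\ge c\varepsilon$. Write $A=A(u,x)$, $T=A(v,x)$ and $f_i=f^{uv}(x,\ell_i)$. Define the mean error

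$$\Delta(x)=\mathbb E\Big[\sum_{i\notin A}f_i+\sum_{i\in A\setminus T}(\mu_i(x)-f_i)^+\ \Big|\ u\in U,\ v\in W\Big].$$

For these $u$ and $v$, the hypotheses of Lemma 3(1,2) hold on all lines through $x$. Part 1 gives $f_i\approx0$ for $i\notin A$. Part 3 gives $f_i\approx\beta^u(x,\ell_i)$ for $i\in A\setminus T$. For such $i$, applying part 3 to a second destination $v'$ and averaging gives

$$\beta^u(x,\ell_i)\ge\mu_i(x)-C\,\mathbb E_{v'}\big[\sigma^{uv'}(\ell_i)\mid d(v',\ell_i)\in J\big].$$

Removing the conditioning costs a factor of at most $C/\varepsilon$. Each line contains $q$ servers, so (10) yields

$$\sum_x\Delta(x)\le C\varepsilon\sqrt k.\tag{13}$$

*Step 4: Few rules cannot reveal the pattern.* For $z>0$, let $S_z=\{i:f_i>z\}$ and $I_z=\{i:\mu_i(x)>z\}$. The quantity averaged in $\Delta(x)$ is at least

$$\int_0^\infty\big|(S_z\triangle A)\cap(I_z\setminus T)\big|\,dz.$$

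Every nonempty $S_z$ is an upper level set of a split vector at $x$. So all sets $S_z$ belong to one fixed family of at most $kM(f)+1$ sets. Put $r=8q\ln\big(6(kM(f)+1)\big)$.

Fix $v$ and $z$, and let $N=|I_z\setminus T|$. For a fixed set $S$ and a uniform $u$, the ports lie in $S\triangle A$ independently, each with probability at least $1/q$. By the Chernoff bound, the probability that at most $N/(2q)$ of these $N$ ports do so is at most $e^{-N/(8q)}$.

If $N\ge r$, a union bound over the family gives probability at most $1/6$, hence at most $1/2$ conditional on $u\in U$. For every $N$, the integrand thus has conditional mean at least $(N-r)/(4q)$. Over $v\in W$, the mean of $N$ is at least $|I_z|/2$, because $d(v,x)\ge k/2$. Therefore

$$\Delta(x)\ge\frac1{8q}\int_0^\infty(|I_z|-2r)^+dz\ge\frac1{8q}\Big(\sum_i\mu_i(x)-2r\max_i\mu_i(x)\Big).$$

Summing over $x$ and using (12) and (13) gives $C\varepsilon\sqrt k\ge c\sqrt k-Cr/\varepsilon$. For a sufficiently small fixed $\varepsilon$, this forces $r=\Omega(\sqrt k)$, and hence $M(f)\ge e^{\Omega(\sqrt k)}$. ∎

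Theorem 5 answers the second question. It also limits approximation of the split weights. Any method that leaves polylogarithmically many vectors per node loses $\Omega(\sqrt k)$ in congestion.

### C. Small invariant tables

**Theorem 6.** *If $f$ is invariant, $1\le j\le k/2$ and $M(f)<\binom kj$, then $\eta(f)\ge(k-j)\ln(k/j)$. In particular, $M(f)=2^{o(k)}$ implies $\eta(f)/\eta^*\to\infty$.*

*Proof:* Let $v=u+(1,\dots,1)$, and let $x$ have $|A(u,x)|=a\ge j$. By invariance, all ports in $A(u,x)$ carry the same outflow. If this value is positive, more than $k-j$ ports must carry it. Otherwise the automorphisms fixing $x$ would produce at least $\binom kj$ split vectors.

For each $a$, the ports in $A(u,x)$ over all such $x$ form a cut between $u$ and $v$, so they carry at least one unit. The total up-link flow of $f^{uv}$ is therefore at least $(k-j)\sum_{a=j}^k1/a\ge(k-j)\ln(k/j)$.

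Send $k$ units from every $u$ to $u+(1,\dots,1)$ and average over the $kn$ up-links. This proves the bound. If $M(f)=2^{o(k)}$, we may take $j=o(k)$, while $\eta^*\le2k$. ∎

## VII. Evaluation

Table I compares Theorem 1 with the values computed in [7, Table I]. That paper does not state its server capacity, but our choice of $k$ matches all four entries.

**TABLE I. Congestion of BCube with 4-port switches**

| $k$ | Nodes | Computed in [7] | Theorem 1 | Lemma 5 |
|---|---|---|---|---|
| 2 | 24 | 2.50 | $5/2$ | 3 |
| 3 | 112 | 4.00 | $4$ | 4.5 |
| 4 | 512 | 5.50 | $11/2$ | 6 |
| 5 | 2304 | 6.97 | $3571/512\approx6.9746$ | 7.5 |
| 6 | 10240 | – | $4293/512\approx8.3848$ | 9 |

When $m=k-1$, the formula reduces to $2\alpha(k-1)+1$, which explains the arithmetic progression in the first three rows. For $q=4$, this condition first fails at $k=5$. The value 6.97, in place of 7, is the first sign of the $\Theta(\sqrt k)$ gain over Valiant routing. The bounds in Theorems 2–5 are asymptotic, and we do not claim a memory saving at these small sizes.

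## VIII. Conclusion

For BCube with fixed $q\ge3$, the minimum number of split vectors per node in an optimal oblivious routing is $2^{k+o(k)}$. Requiring automorphism invariance raises it to $3^{k+o(k)}$. Tables of size $O(k^2)$ cost an additive $\Theta(\sqrt k)$ in congestion, and they reach this level only by breaking the symmetry.

It remains open whether the base 2 can be reached by acyclic flows, and whether $e^{\Omega(\sqrt k)}$ is the right order in Theorem 5.

## References

[1] L. G. Valiant and G. J. Brebner, "Universal schemes for parallel communication," in *ACM STOC*, 1981.

[2] M. Kodialam, T. V. Lakshman, and S. Sengupta, "Traffic-oblivious routing in the hose model," *IEEE/ACM Transactions on Networking*, vol. 19, no. 3, 2011.

[3] B. Towles, W. J. Dally, and S. Boyd, "Throughput-centric routing algorithm design," in *ACM SPAA*, 2003.

[4] R. V. Ramakanth and E. Modiano, "Optimal oblivious load-balancing for sparse traffic in large-scale satellite networks," arXiv:2601.02537, 2026.

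[5] D. Applegate and E. Cohen, "Making intra-domain routing robust to changing and uncertain traffic demands: Understanding fundamental tradeoffs," in *ACM SIGCOMM*, 2003.

[6] S. Supittayapornpong, P. Namyar, M. Zhang, M. Yu, and R. Govindan, "Optimal oblivious routing for structured networks," in *IEEE INFOCOM*, 2022.

[7] K. Chitavisutthivong, C. So-In, and S. Supittayapornpong, "Designing optimal compact oblivious routing for datacenter networks in polynomial time," in *IEEE INFOCOM*, 2023.

[8] C. Guo et al., "BCube: A high performance, server-centric network architecture for modular data centers," in *ACM SIGCOMM*, 2009.

[9] N. Kang, M. Ghobadi, J. Reumann, A. Shraer, and J. Rexford, "Efficient traffic splitting on commodity switches," in *ACM CoNEXT*, 2015.

[10] H. Räcke and S. Schmid, "Compact oblivious routing," arXiv:1812.09887, 2018.

[11] P. Czerner and H. Räcke, "Compact oblivious routing in weighted graphs," arXiv:2007.02427, 2020.

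[12] J. Kelner and P. Maymounkov, "Electric routing and concurrent flow cutting," arXiv:0909.2859, 2009.

[13] G. Goranci, M. Henzinger, H. Räcke, and A. R. Sricharan, "Single electrical routing is an optimal oblivious routing," arXiv:2612.36280, 2026.

[14] D. Amir, T. Wilson, V. Shrivastav, H. Weatherspoon, R. Kleinberg, and R. Agarwal, "Optimal oblivious reconfigurable networks," arXiv:2111.08780, 2021.
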